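# GRAMMATICAL INFERENCE WITH FEW OVERGENERALIZATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference of a grammar from positive examples is considered, and the approachability theorem of Feldman, Gips, Horning and Reder is given a sharp quantitative form. Let $G_1,G_2,\ldots$ be any class of grammars with decidable membership, and let $m$ be any computable, nondecreasing, unbounded function. We construct a computable device which, on every presentation of $L(G_z)$, is exactly right infinitely often and makes at most $m(z)$ guesses that contain a wrong string. No constant can replace $m$. On presentations in increasing order, the frequency of exact guesses is optimal up to a factor depending only on $z$. For context-free targets the guesses can be conjunctive grammars. A device confined to context-free guesses cannot even keep its overgeneralizations finite in number, unless it computes the halting problem.

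## 1. Preliminaries

### 1a. Introduction

A learner who is shown only correct sentences is never told that a guess is too large. Suppose the strings

a, aa, aaa, aaaa, etc.

arrive. The obvious guess is $X\to a\mid aX$, but the source may be the same language with its hundredth string removed. A device that is ever to name the first language must risk overgeneralizing on languages of the second kind. We ask how many such errors are unavoidable.

Gold [67] showed that no device can settle on a correct grammar for every finite-state language. Feldman, Gips, Horning and Reder [69] proposed a weaker goal. Their main result (Theorem 3b8 there) is that classes of context-free grammars are *approachable*: each wrong grammar is eventually abandoned. Feldman [72] treated all classes with decidable membership and added that a correct grammar can be guessed infinitely often. Versions for all recursively enumerable languages are given by Osherson, Stob and Weinstein [86] and by Gao, Stephan and Zilles [15]. All these theorems allow infinitely many overgeneralizations.

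The strongest result we know in this direction is due to Kleinberg and Wei [25a], who build on Kleinberg and Mullainathan [24]. Their device is exactly right infinitely often and overgeneralizes only finitely often. It is not required to be computable, and the theorem gives no bound on the number of errors. Their sequel [25b] allows finite intersections as guesses, and notes the lack of any guarantee on the gaps between exact guesses.

Error bounds are known for the different task of producing one new string at each step [Charikar and Pabbaraju 25; Li, Raman and Tewari 25]. Kleinberg, Peale and Reingold [26] obtain $O(\log z)$ errors on the $z$-th language. In that task the language need never be named.

Our main result, Theorem 3b2, makes the device computable and holds its errors below an arbitrarily slowly growing computable function of $z$, whatever the order of presentation. It also says when the exact guesses come. What is possible depends on the form of the guesses. For computable devices that are exactly right infinitely often we obtain the following.

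| Targets | Guesses | Overgeneralizations, worst case |
|---|---|---|
| any class with decidable membership | guarded grammars (Section 2) | any $m(z)$ as above |
| any class with decidable membership | Boolean combinations of its members | of order $z$ |
| finite-state | finite-state | any $m(z)$ |
| context-free | context-free | infinitely many |
| context-free | conjunctive | any $m(z)$ |
| context-sensitive | context-sensitive | any $m(z)$ |
| unrestricted | unrestricted | infinitely many |

Unlike the device of 1969, ours uses the order of the examples and may guess outside the given class. Unlike that of Kleinberg and Wei, it often guesses a finite language. Section 4 shows that each of these features is forced. Section 3c gives two variants, one of which strengthens the theorem of Kleinberg and Wei in its own model.

### 1b. Definitions, Notation

Languages are subsets of $T^+$, where $T$ is a finite alphabet. Strings are ordered by length and then alphabetically. A class $C=\langle G_1,G_2,\ldots\rangle$ of grammars of any kind is *admissible* iff the relation $y\in L(G_i)$ is decidable uniformly in $y$ and $i$. We write $L_i=L(G_i)$.

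A *text* for a nonempty language $L$ is an infinite sequence $y_1,y_2,\ldots$ whose set of terms is $L$. The *sample* at time $t$ is $S_t=\{y_1,\ldots,y_t\}$. Our positive results allow arbitrary repetitions. The negative results of Section 4 use only texts without repetitions, so they also apply to the bounded sequences of [Feldman et al. 69].

A *device* $D$ maps finite sequences of strings to grammars. Its guess at time $t$ is $A_t=D(y_1,\ldots,y_t)$. The guess is *exact* iff $L(A_t)=L$. It is *sound* iff $L(A_t)\subseteq L$, and otherwise it is *unsound*, or an overgeneralization. To *guess the sample* is to output a finite-state grammar for $S_t$.

**Def 1b1** A *budget* is a computable, nondecreasing, unbounded function $m$ from the positive to the nonnegative integers. A device *keeps* $m$ iff, for every $z$ and every text for $L_z$, there are at most $m(z)$ times $t$ at which $A_t$ is unsound. We write
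$$P_N=\{i\mid m(i)<N\}.$$
This set is finite and can be computed from $N$.

**Def 1b2** A device *approaches $C$ within $m$* iff it keeps $m$ and, on every text for every $L_z$,

a) $S_t\subseteq L(A_t)$ for all $t$;

b) $A_t$ is exact for infinitely many $t$.

Such a device abandons every wrong grammar. An unsound one is guessed at most $m(z)$ times, and one that omits a string of $L_z$ is never guessed after that string appears.

We will need the locking argument of Blum and Blum [75] in the following form.

**Lemma 1b3** Let $L$ be infinite, and let certain finite sequences be called bad. Suppose each repetition-free text for $L$ has only finitely many bad initial segments. Then there is a finite repetition-free sequence $\sigma$ from $L$ such that no repetition-free extension of $\sigma$ within $L$, including $\sigma$ itself, is bad.

*Proof* Otherwise we could alternately extend to a bad sequence and append the least string of $L$ not yet listed. This produces a text contradicting the hypothesis. ∎

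## 2. Guarded Grammars

### 2a. Definition and Examples

Before guessing $G_j$, a device would like to know that $L_j$ is contained in certain other languages. This is usually undecidable, so we move the test into the guess. Hypotheses that stop growing when found unsafe are familiar from conservative learning [cf. Zeugmann and Lange 95]. We will use the further fact that a guess which has stopped can later be shown to have done no harm.

**Def 2a1** A *guard* for $C$ is an algorithm which, given an index $j$ and a finite set $Q$ of indices, produces a grammar $[j|Q]$. Membership in its language $L[j|Q]$ must be decidable uniformly in $j,Q$, and

1) $L[j|Q]\subseteq L_j$, and $L[j|Q]\subseteq L_i$ for all $i\in Q$;

2) if $L_j\subseteq L_i$ for all $i\in Q$, then $L[j|Q]=L_j$;

3) otherwise $L[j|Q]$ is finite, and a second algorithm lists it and halts.

The second algorithm need not halt in case 2).

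**Example 2a2** Every admissible class has the *standard guard*, whose grammars are decision programs. It puts $x$ in $L[j|Q]$ iff $x\in L_j$ and every $y\le x$ in $L_j$ belongs to all $L_i$ with $i\in Q$. In case 3) a search finds the least $w\in L_j$ missing from one of these $L_i$, and $L[j|Q]=\{x\in L_j\mid x<w\}$.

**Example 2a3** If inclusion is decidable in $C$, as it is for finite-state grammars, there is also the *inclusion guard*. It returns $G_j$ in case 2) and a grammar for the empty set otherwise.

**Lemma 2a4** For any guard, given $j,Q$ and a finite $S\subseteq L_j$, one can decide whether $L[j|Q]$ is a proper subset of $S$.

*Proof* If $S\subseteq L[j|Q]$, the answer is no. Otherwise $L[j|Q]\ne L_j$, so case 3) holds. List the language and compare it with $S$. ∎

### 2b. Guards for Particular Classes

A *conjunctive grammar* [Okhotin 01] extends a context-free grammar by rules $Z\to\alpha_1\,\&\cdots\&\,\alpha_k$. Such a rule yields the strings derivable from every $\alpha_i$. These grammars can be parsed in cubic time.

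Jeż and Okhotin [10] proved that, for each fixed conjunctive language over $\{a\}$, deciding whether a given conjunctive grammar generates it is co-r.e.-complete. We use the case $a^+$: from a Turing machine one can construct a conjunctive grammar $E$ with $L(E)\subseteq a^+$, such that equality holds iff the machine does not halt. (If the reduction yields a grammar generating the empty string, which is decidable, replace it by one generating nothing.)

**Lemma 2b1** An effectively listed class of context-sensitive grammars has a guard with context-sensitive values. An effectively listed class of conjunctive grammars, in particular of context-free grammars, has a guard with conjunctive values.

*Proof* Context-sensitive grammars are effectively equivalent to nondeterministic linear-space machines [Kuroda 64], which are effectively closed under complement [Immerman 88, Szelepcsényi 88]. On input $x$, such a machine can verify $x\in L_j$ and then run through all $y\le x$. For each it verifies either that $y\notin L_j$ or that $y\in L_i$ for all $i\in Q$. This gives the standard guard.

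For the second statement, take $E$ for the machine that searches for a string of $L_j$ missing from some $L_i$, $i\in Q$. Replace the letter $a$ in $E$ by a new variable $Y$ with rules $Y\to c$ for all $c\in T$. The start variable $X_E$ now yields the strings $x$ with $a^{|x|}\in L(E)$. Let $X_i$ be the start variable of $G_i$, with all variable sets disjoint, and let $Q=\{i_1,\ldots,i_r\}$. Add the rules
$$Z\to Y\,\&\,X_E\ \mid\ ZY\,\&\,X_E,\qquad X\to Z\,\&\,X_j\,\&\,X_{i_1}\,\&\cdots\&\,X_{i_r},$$
and take $X$ as start variable. By induction on length, $Z$ yields a nonempty string $x$ iff $a^k\in L(E)$ for all $1\le k\le|x|$.

Condition 1) is immediate. In case 2), $Z$ yields all of $T^+$, so $X$ yields $L_j$. In case 3) we can find a $k\ge1$ with $a^k\notin L(E)$. Every string derived from $X$ is shorter than $k$, so the language can be listed. ∎

## 3. Inference Within a Budget

### 3a. Earlier Results

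We first state the two theorems to be improved. Neither is used in our proofs.

**Theorem 3a1** (Feldman, Gips, Horning and Reder) For any admissible class of reduced context-free grammars there is a computable device which guesses each wrong grammar only finitely often, on every presentation with bounded repetitions of a language of the class.

**Theorem 3a2** (Kleinberg and Wei [25a, Theorem 2.1]) For any countable class of infinite languages there is a device, not necessarily computable, with guesses in the class. On every text for a member, its guesses are sound from some time on and exact infinitely often.

Known ideas already give a linear budget. The next device is a variant of the intersection algorithm of Kleinberg and Wei [25b], analyzed by the true-stage method of Dekker [54].

**Lemma 3a3** Every admissible class is approached within $m(z)=2z-2$ by a computable device whose guesses are finite intersections of its languages.

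*Proof* Let $r(i)$ be the first time $t$ with $S_t\not\subseteq L_i$, or $\infty$ if there is none. At time $t$ let $k$ be the least $i\le t$ with $r(i)=t$, or $t+1$ if there is none. Guess the intersection of the $L_i$ with $i<k$ and $S_t\subseteq L_i$. An empty intersection is $T^+$.

The guess is sound for the target $L_z$ whenever $k>z$. We have $k\le z$ only if $t<z$ or $t=r(i)$ for some $i<z$. This accounts for at most $2z-2$ times.

Let $t_0$ be any later time. If some $i$ has $\max(i,t_0)\le r(i)<\infty$, take the least such $i$ and put $t=r(i)$, so that $k=i$. Otherwise put $t=t_0$, so that $k=t+1$. In both cases every $h<k$ with finite $r(h)$ has $r(h)<\max(h,t_0)\le t$. Thus $A_t$ intersects only supersets of $L_z$, among them $L_z$ itself, and is exact. ∎

Theorem 4b1 will show that intersections can do no better than linear.

### 3b. New Results on Approachability

**Def 3b1** Fix a budget, a guard, and a text for $L=L_z$. An *$N$-rival* is an index $i\in P_N$ with $L\not\subseteq L_i$.

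Let $\tau_N$ be the first time $t\ge1$ at which $S_t\not\subseteq L_i$ for every $N$-rival $i$.

Let $u_N$ be the first time $t\ge\tau_N$ at which $S_t$ properly contains every language $L[z|Q]$ such that $Q\subseteq P_N$ and $L[z|Q]\neq L$.

Both times are finite, since $P_N$ is finite and each such $L[z|Q]$ is a finite proper subset of $L$.

**Theorem 3b2** Let $C$ be any admissible class and $m$ any budget. There is a computable device which approaches $C$ within $m$.

It can be built from any guard for $C$, and each guess is then a value of the guard or the sample. For each $z$ there is an integer $c_z\le 2z^2$, depending only on $z$, such that on every text for $L_z$ and for every $n\ge1$ the device makes at least $n$ exact guesses before time
$$u_N+N,\qquad\text{where } N=nc_z.$$

*Proof* We first share the positive integers among the grammars. Write $t=2^a(2b+1)$ and put $\pi(t)=2^a+(b\bmod 2^a)$. If $2^a\le j<2^{a+1}$, the solutions of $\pi(t)=j$ form one residue class modulo $c_j=2^{2a+1}\le2j^2$.

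The device has *cells* $1,2,\ldots$, initially blank, each able to hold one grammar. Cell $p$ belongs to the index $\pi(p)$. A cell is *free* at time $t$ iff it is blank or the language of the grammar in it is a proper subset of $S_t$.

At time $t$ let $j=\pi(t)$. If $S_t\not\subseteq L_j$, the device guesses the sample. Otherwise it takes the following steps.

1) Find the least free cell $p$ belonging to $j$.

2) Write $[j|Q]$ in that cell, replacing its contents, where $Q=\{i\in P_p\mid S_t\subseteq L_i\}$.

3) Guess $[j|Q]$ if its language contains $S_t$, and guess the sample otherwise.

Step 1) is effective by Lemma 2a4, and succeeds because only finitely many cells have been written. Every guess contains the sample.

*The budget.* Let the text be for $L=L_z$. The sample is sound, so each unsound guess is written in some cell $p$ at the time it is made. If $p>m(z)$, then $z\in Q$ at every writing in cell $p$, and everything written there is sound. Hence $p\le m(z)$.

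An unsound grammar generates a string that never enters the sample. Once it is written, its cell is therefore never free again. So each of the cells $1,\ldots,m(z)$ accounts for at most one unsound guess, however often it was rewritten before.

*The exact guesses.* Consider the first $n$ cells belonging to $z$. Their numbers are at most $N=nc_z$, so anything written in them has the form $[z|Q]$ with $Q\subseteq P_N$. A cell holding a grammar for $L$ is never free again.

At any time $t\ge u_N$, each of these cells either holds a grammar for $L$ or is free. Anything written in one of them at such a time generates $L$, because $Q$ no longer contains an $N$-rival.

Exactly $n$ of the times $u_N,\ldots,u_N+N-1$ have $\pi(t)=z$. At each of these, one more of the $n$ cells receives a grammar for $L$, unless all hold one already. So all hold one before time $u_N+N$. These grammars were written at different times, and each was guessed when written. This proves the time bound and, since $n$ is arbitrary, the theorem. ∎

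**Corollary 3b3** For every budget, the finite-state, conjunctive and context-sensitive grammars can each be approached within that budget by a computable device whose guesses are of the same kind. The context-free grammars can be so approached with conjunctive guesses.

*Proof* Use Example 2a3 and Lemma 2b1. ∎

The time $u_N$ has a simple meaning. For the inclusion guard, $u_N=\tau_N$ on every text.

For the standard guard, let $w_N$ be the largest of the strings $\min(L-L_i)$ over the $N$-rivals $i$. By Example 2a2, $u_N$ is at most the time by which all strings of $L$ up to $w_N$ have appeared. On a text in increasing order, that time is $\tau_N$. (With no rivals, $u_N=\tau_N=1$.)

In these cases the device is close to optimal on each individual text.

**Theorem 3b4** Let $D$ be the device of Theorem 3b2. Consider any text for $L_z$ if $D$ uses the inclusion guard, or a text in increasing order if it uses the standard guard. Suppose some device keeping $m$, computable or not, makes $N$ exact guesses by time $t$. Then $D$ makes at least $\lfloor N/(2z^2)\rfloor$ exact guesses by time $2t$.

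*Proof* Suppose $S_t\subseteq L_i$ for an $N$-rival $i$. Extend $y_1,\ldots,y_t$ to a text for $L_i$. On it the other device makes at least $N>m(i)$ unsound guesses, which is impossible. Hence $\tau_N\le t$, and clearly $N\le t$. If $n=\lfloor N/c_z\rfloor$ is positive, then $D$ makes $n$ exact guesses before time $\tau_{nc_z}+nc_z\le2t$. ∎

The factors $c_z$ of Theorem 3b2 cannot be reduced to $O(z)$. If $m\ge N$ everywhere, the theorem demands $\lfloor N/c_z\rfloor$ exact guesses in the first $N$ steps. For distinct languages with an infinite common part, letting $N$ grow gives $\sum_z 1/c_z\le1$.

### 3c. Retaining the Earlier Guarantees

If repetitions of an error are not charged, the cells can be attached to an existing device without disturbing its limiting behavior.

**Theorem 3c1** Let $C$ be admissible, $m$ a budget, and $D$ a computable device with guesses in $C$. There is a computable device $D'$, whose guesses contain the sample, with the following properties on every text for $L_z$ on which $D$ abandons each wrong grammar.

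a) $D'$ guesses at most $m(z)$ different unsound grammars, and is sound from some time on.

b) If $D$ guesses a correct grammar $G_j$ infinitely often, then $D'$ guesses one fixed correct grammar at all but finitely many of those times.

*Proof* Use the standard guard and give cell $j$ to index $j$. Suppose $D$ guesses $G_j$ and $S_t\subseteq L_j$. If cell $j$ is free, write in it $[j|Q]$ with $Q=\{i\in P_j\mid S_t\subseteq L_i\}$. Whether or not it was free, guess its contents if their language contains $S_t$. In all other cases guess the sample.

As in Theorem 3b2, at most $m(z)$ unsound grammars are ever written. Each lies in a cell $j$ with $L_j\not\subseteq L_z$, and $D$ guesses such a $G_j$ only finitely often. This proves a).

If $G_j$ is correct, then at all late times cell $j$ either holds a correct grammar or is free, and anything newly written in it is correct. A correct grammar is never replaced. This proves b). ∎

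Thus the recurring correct grammar of Feldman [72] can be retained, and so can identification in the limit where it is possible. The next statement contains Theorem 3a2.

**Corollary 3c2** For any countable class and any budget $m$ there is a device with guesses in the class which, on every text for $L_z$, is sound from some time on and changes to an unsound guess at most $m(z)$ times. For every $n$ it makes $n$ exact guesses before time $\tau_N+N$, where $N=nc_z$. It is computable if membership and inclusion are decidable.

*Proof* Run the device of Theorem 3b2 with the inclusion guard, using oracles if necessary. Start from $A_0=G_1$, and repeat the previous guess whenever that device would fall back on the sample. A change to an unsound guess occurs only when an unsound grammar is written. After the last such writing there is an exact guess, and all later guesses are sound. ∎

## 4. Limits on Improvement

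### 4a. Context-Free Guesses

Racca, Valko and Sanyal [26] show that membership queries alone do not suffice, for general classes, to make eventually sound guesses from within the class. A device for context-free grammars can inspect their rules, and may also guess finite languages, so that result does not settle our question.

We use marked palindromes, for which equality is easier to test than containment. This idea comes from Hopcroft [69].

Let $\#\notin\Gamma$. For a language $J$, let $\mathrm{Left}(J)$ be the set of $u\in\Gamma^*$ such that $u\#v\in J$ for some $v\in\Gamma^*$. Call $J\subseteq\Gamma^*\#\Gamma^*$ *thin* iff each $u$ occurs with finitely many $v$ and each $v$ with finitely many $u$.

**Lemma 4a1** From a context-free grammar $H$ one can compute a finite automaton for a set $\Lambda(H)\subseteq\mathrm{Left}(L(H))$, with equality whenever $L(H)$ is thin.

*Proof* Intersect with $\Gamma^*\#\Gamma^*$. If the result is empty, put $\Lambda(H)=\emptyset$. Otherwise take a grammar for it in Chomsky normal form without useless variables. Each variable yields either only strings with one $\#$, in which case we call it *marked*, or only strings with none.

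Delete each unmarked variable that yields infinitely many strings, together with the rules mentioning it. This is effective. If $L(H)$ is thin, nothing is deleted, since such a variable in a fixed context would give infinitely many strings agreeing on one side of $\#$.

The states of the automaton are the marked variables. The start variable is initial, and $Z$ is final iff $Z\to\#$ is a rule. A rule $Z\to YZ'$ with $Z'$ marked gives transitions from $Z$ to $Z'$ reading each of the finitely many strings of $Y$. A rule $Z\to Z'Y$ with $Z'$ marked gives an empty transition. The automaton accepts exactly the left parts of the strings that the remaining grammar generates. ∎

**Theorem 4a2** Over a suitable alphabet there is a linear language $K$ with the following property. Let $D$ be a device with context-free guesses such that

a) on every repetition-free text for an infinite linear language, $D$ is exact infinitely often;

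b) on every repetition-free text for $K$, the set $L(A_t)-K$ is finite for all but finitely many $t$.

Then the halting problem is computable from $D$.

*Proof* Fix a deterministic universal machine. Write its computations over an alphabet $\Delta$ in the usual way, with a separator after each configuration and alternate configurations reversed. The strings of $\Delta^+$ that are not halting computations form a linear language $B$ [Hartmanis 67, Baker and Book 74].

Let $s_n$ be the initial configuration on input $n$, with its separator. Take a new letter $d$, put $\Gamma=\Delta\cup\{d\}$, and define
$$K=B\,d^*\#\,\Gamma^*,\qquad R_n=s_n\Delta^*d^*,\qquad J_n=\{w\#w^{\mathrm{rev}}\mid w\in R_n\}.$$
The languages $K$ and $J_n$ are linear. If the machine does not halt on $n$, then $J_n\subseteq K$. If it halts with computation $h$, then every $hd^k$ lies in $R_n$, and no string $hd^k\#v$ lies in $K$.

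By b) and Lemma 1b3 there is a sequence $\sigma$ from $K$ such that $L(D(\rho))-K$ is finite for every repetition-free extension $\rho$ of $\sigma$ within $K$. Fix this $\sigma$.

Given $n$, present $\sigma$ to $D$, followed by the remaining strings of $J_n$ in increasing order. At each time $t$ after $\sigma$, answer "halts" if $y_t\notin K$. Otherwise answer "does not halt" if $R_n\subseteq\Lambda(A_t)$. Otherwise continue. Both tests are decidable.

The language being presented is $J_n$ with finitely many strings of $K$ added. It is infinite, linear and thin. By a) some guess after $\sigma$ is exact, and by Lemma 4a1 that guess passes the second test. So an answer is given.

The answer "halts" is correct because $J_n\not\subseteq K$. If the other answer is given, all strings presented so far lie in $K$, so $L(A_t)-K$ is finite. A halting computation $h$ would put a string $hd^k\#v_k$ in that set for every $k$. Hence this answer is also correct. ∎

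Conversely, the halting problem decides inclusion of context-free languages. With that oracle, Theorem 3b2 achieves every budget with context-free guesses. The halting problem is therefore exactly the information needed.

### 4b. Boolean Combinations

In this section and the next we identify $a^x$ with the positive integer $x$, and $a^+$ with $\mathbb N$.

**Theorem 4b1** There is an admissible class with $L_1=\mathbb N$ for which the following holds. Let $D$ be a computable device whose guesses are Boolean expressions in the $L_i$ and explicitly listed finite sets. Suppose $D$ is exact infinitely often on the text $1,2,3,\ldots$. Then there are $\varepsilon>0$ and infinitely many $z$, each the only index of its language, such that $D$ makes at least $\varepsilon z$ unsound guesses on the increasing text for $L_z$.

*Proof* List the partial computable devices as $D_0,D_1,\ldots$, and reserve for $D_e$ the indices
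$$I_e=\{2^e(2k+1)\mid k\ge1\}.$$
The class is built in stages. At stage $s$ we may *use* one previously unused index $i$, which means setting $L_i=\mathbb N-\{s\}$. An index never used has $L_i=\mathbb N$. Membership of $x$ is decided by running $x$ stages, so the class is admissible.

Run all devices in parallel on $1,2,3,\ldots$. Process every guess they produce, at most one per stage. The stage must exceed both the time of the guess and all members of the finite sets mentioned in it.

For a guess $A$, let $f_A(0)$ be its truth value when all atoms $L_i$ are true and all finite-set atoms are false. Let $f_A(i)$ be the value when, in addition, the single atom $L_i$ is changed to false. For $x$ beyond the finite sets of $A$, membership of $x$ in $L(A)$ is given by $f_A(i)$ if $i$ is used at stage $x$, and by $f_A(0)$ if no index is.

A guess $A$ of $D_e$ is processed at stage $s$ as follows. If $f_A(0)$ is false, then $L(A)$ is finite and we do nothing. Otherwise let $W(A)$ be the finite set of unused $i\in I_e$ with $f_A(i)$ false.

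1) If $W(A)\ne\emptyset$, use its largest member.

2) If $W(A)=\emptyset$, use the least unused member of $I_e$.

In case 1), $s\notin L(A)$. So every exact guess leads to case 2), which therefore occurs infinitely often for $D=D_e$.

Let $z=2^e(2k+1)$ be used under case 2) at stage $s$. The $k-1$ smaller members of $I_e$ were used earlier, in response to guesses $A$ made at $k-1$ different times. On each occasion $z$ was unused, and $W(A)$ was empty or had maximum below $z$. Hence $f_A(z)$ is true and $s\in L(A)$.

All these guesses were made before time $s$, so they are also made on the increasing text for $L_z=\mathbb N-\{s\}$. There they are unsound. Their number is $k-1=z/2^{e+1}-3/2$. No other index is used at stage $s$, so $z$ is the only index of its language. ∎

### 4c. The Remaining Conditions

**Theorem 4c1** Let $C$ contain the finite-state languages $\mathbb N$ and all $\mathbb N-\{x\}$. Suppose that on repetition-free texts for these languages a device is eventually sound and infinitely often exact. Then, on such texts,

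a) its number of unsound guesses has no constant bound;

b) the time of its last unsound guess has no bound depending only on the target;

c) its guess is not a function of $S_t$ alone.

*Proof* Exact guesses for $\mathbb N$ made on $1,\ldots,t$ are unsound for $\mathbb N-\{t+1\}$. This gives a).

Suppose b) or c) fails. Then for each $x$ there is a finite $F_x\subseteq\mathbb N-\{x\}$ such that $\mathbb N$ is never guessed on a repetition-free sequence whose sample $S$ satisfies
$$F_x\subseteq S\subseteq\mathbb N-\{x\}.\tag{1}$$
For b), any sufficiently large set will do. For c), use Lemma 1b3.

Begin a text by listing $F_1$. Given a sample $S$ satisfying (1) for $x$, let $x'$ be the least number outside $S\cup\{x\}$. Append the new members of $F_{x'}-\{x\}$, and then append $x$. Condition (1) holds for $x$ until this last step, and for $x'$ after it. Repeat with $x'$.

Each round supplies the least missing number. We obtain a text for $\mathbb N$ with only finitely many exact guesses, a contradiction. ∎

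The next result shows why Theorem 3b2 must allow finite guesses, and why Theorem 3c1 counts different grammars.

**Theorem 4c2** There is an admissible class of infinite languages, and a text for $L_1$, on which every computable device keeping a budget guesses finite languages infinitely often and guesses no single correct grammar infinitely often.

*Proof* Let $L_1=a^+$ and
$$L_{e+1}=b^+\cup\{a^x\mid\text{machine } e \text{ has not halted within } x \text{ steps}\}.$$
Take the text $a,aa,\ldots$. If either assertion fails, there is an infinite decidable set of times at which the guess contains infinitely many strings of $a^+$.

Given $e$, compute the $(m(e+1)+1)$-st such time $t$. If machine $e$ halted after step $t$, then $S_t$ would lie in $L_{e+1}$, and all these guesses would be unsound for $L_{e+1}$. This would exceed the budget. So the machine halts within $t$ steps or never, and the halting problem is decided. ∎

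Finally, decidable membership cannot be weakened to enumerability.

**Theorem 4c3** No computable device, even with unrestricted grammars as guesses, is eventually sound and infinitely often exact on all repetition-free texts for infinite recursively enumerable languages.

*Proof* Suppose $D$ is one. Keep a repetition-free sequence $\sigma$ and a finite set $F$ disjoint from it, both initially empty. Search for a proper repetition-free extension $\rho$ of $\sigma$ avoiding $F$, together with a string $x\in L(D(\rho))$ not in $\rho$. The search succeeds because $D$ is exact infinitely often on texts for $T^+-F$. Replace $\sigma$ by $\rho$, add $x$ to $F$, and repeat.

The limit is a computable text that omits every chosen $x$. On it $D$ is unsound infinitely often. ∎

Two questions are left open. Theorem 4b1 uses a specially built class, and we have not determined the best budget for context-free targets when the guesses are finite intersections of context-free languages. Also, when inclusion is undecidable, Theorem 3b4 covers only texts in increasing order. The best frequency a computable device can attain on arbitrary texts remains to be found.
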